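# A Projection-Free Algorithm and Complexity Bounds for Quasi-Variational Inequalities in the Moving Set Case beyond the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study quasi-variational inequalities (QVIs) in $\mathbb R^n$ with a $\mu$-strongly monotone, $L$-Lipschitz operator and a moving set $c(x)+C_0$, where $C_0$ is a compact convex body and $c$ is $l$-Lipschitz. The classical theory requires $l<\mu/L$. We consider all $l<1$, where there may be several solutions. For a fixed body with $C^2$ boundary, we bound the worst-case number of evaluations that a deterministic method needs to reach residual $\varepsilon$, when the data at the origin are bounded by a sufficiently large constant. The answer depends on an integer $J$ computed from $\mu,L,l$ and the principal curvatures of the body. For $n\ge2$ and all but at most $n-1$ values of $l$, the optimal order is $\log(1/\varepsilon)$ if $J=0$, $\log^2(1/\varepsilon)$ if $J=1$, and $\varepsilon^{1-J}$ if $2\le J\le n/2$. For sublevel sets of smooth strongly convex functions, we give an explicit projection-free algorithm that needs $O(\log^2(1/\varepsilon))$ evaluations, independently of the dimension, whenever three angles determined by the data sum to less than $\pi$. This condition holds on a ball for every $l<1$, and ellipsoids show that the constant $\pi$ is optimal.

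**Keywords:** quasi-variational inequalities; moving set; oracle complexity; projection-free algorithm; principal curvatures

**MSC:** 47J20; 49J40; 65K15; 90C33; 90C60

## 1. Introduction

A variational inequality (VI) describes an equilibrium under constraints that are fixed in advance [1]. When the constraints depend on the equilibrium itself, one obtains a quasi-variational inequality (QVI) [2]: given an operator $F$ on $E=\mathbb R^n$ and closed convex sets $C(x)$, find $x^*\in C(x^*)$ such that

$$\langle F(x^*),z-x^*\rangle\ge0,\quad\forall z\in C(x^*).\tag{1}$$

This paper concerns the moving set case

$$C(x)=c(x)+C_0,\tag{2}$$

where $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and $c$ is $l$-Lipschitz.

Noor and Oettli [3] proved unique solvability for small $l$. Nesterov and Scrimali [4] obtained uniqueness and a linearly convergent method for $l<\mu/L$. Wachsmuth [5] showed that in this range the problem is equivalent to a strongly monotone VI, and that the bound is sharp for unique solvability. He also found the sharp bound $2\sqrt{\mu L}/(\mu+L)$ for gradient operators. Motivated by the cost of projections, Mijajlović, Zajmović and Jaćimović [6] proposed a forward–backward–forward method with one projection per iteration, again for $l<\mu/L$. The recent linear rate in [7] also restricts the constants, and the method in [8] converges under nonsingularity conditions on the KKT system. On the other hand, general QVIs are PPAD-complete [9,10].

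The condition $l<\mu/L$ allows very little motion when $F$ is ill-conditioned, although for compact $C_0$ a solution exists whenever $l<1$. The condition also ignores the shape of $C_0$. We ask what it costs to find a solution when $\mu/L<l<1$, and we show that the shape decides the answer. Accuracy is measured by the natural residual, and all lower bounds concern deterministic methods.

First, let $C_0$ be a sublevel set of a smooth strongly convex function with condition number $\chi$. We give a projection-free algorithm that needs $O(\log^2(1/\varepsilon))$ evaluations in any dimension, provided that

$$\arccos\frac{\mu}{L}+\arcsin l+\arcsin\frac{\chi-1}{\chi+1}<\pi.\tag{3}$$

The classical condition says that the first two angles sum to less than $\pi/2$, so (3) is always weaker. For a ball, (3) holds for every $l<1$.

Second, fix any compact convex body with $C^2$ boundary in dimension $n\ge2$, and bound $\|F(0)\|$ and $\|c(0)\|$ by a sufficiently large constant. We define a curvature index $J$. Apart from at most $n-1$ values of $l$, the optimal number of evaluations is as follows.

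| Index | Optimal order |
|---|---|
| $J=0$, equivalently $l<\mu/L$ | $\log(1/\varepsilon)$ |
| $J=1$ | $\log^2(1/\varepsilon)$ |
| $2\le J\le n/2$ | $\varepsilon^{1-J}$ |

For $J>n/2$, our upper and lower bounds do not match. In all cases with $l>\mu/L$, they rule out a worst-case linear rate. They also show that, when the sum in (3) exceeds $\pi$ and $n\ge4$, some ellipsoids require order $\varepsilon^{1-\lfloor n/2\rfloor}$ evaluations.

Several ideas come from earlier work. Angle sums below $\pi$ occur as a stability condition for cyclic feedback systems in [11]. The reduction of operator inequalities to the complex plane is the idea of scaled relative graphs [12], and planar rotations give the counterexamples in [5]. A scalar search for a multiplier is familiar from trust-region methods [13], and bisection guided by the topological degree is classical [14]. Our polynomial lower bounds are reductions from the Brouwer problem [15,16]. The $\log^2$ lower bound hides a binary search along a curve, as does the construction for Tarski fixed points in [17].

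### Outline of the Paper

Section 2 fixes the assumptions and the model of computation. Section 3 presents and analyzes the algorithm. Section 4 defines the curvature index and proves the complexity bounds. Section 5 applies them to balls, ellipsoids and polytopes, and Section 6 concludes.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\mathcal P$ is the projection onto $C_0$. The symbol $\Delta$ denotes the difference of a quantity between two points, and $s_+=\max\{s,0\}$.

**Assumption 1.** *The operator $F:E\to E$ is $\mu$-strongly monotone and $L$-Lipschitz, where $0<\mu<L$, and $\|F(0)\|\le D$.*

**Assumption 2.** *The set $C_0$ in (2) is compact and convex with non-empty interior. The function $c:E\to E$ is $l$-Lipschitz, where $0<l<1$, and $\|c(0)\|\le D$.*

With $\alpha=\mu/L^2$ and $q=\sqrt{1-\mu^2/L^2}$, the map $I-\alpha F$ is $q$-Lipschitz. Note that $\arcsin q=\arccos(\mu/L)$.

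The solutions of (1) are the zeros of the natural residual

$$r(x)=x-\mathcal P_{C(x)}(x-F(x))=x-c(x)-\mathcal P(x-c(x)-F(x)),$$

which is $(L+4)$-Lipschitz. We call $x$ an *$\varepsilon$-solution* if $\|r(x)\|\le\varepsilon$. If $\nu$ belongs to the normal cone of $C_0$ at $v$, then $v=\mathcal P(v+\nu)$, and hence

$$\|r(x)\|\le2\|x-c(x)-v\|+\|F(x)+\nu\|.\tag{4}$$

An *evaluation* at $x$ returns $F(x)$ and $c(x)$. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method finds an $\varepsilon$-solution for every pair $(F,c)$ satisfying Assumptions 1 and 2. The method knows $C_0,\mu,L,l,D$. Its other computations, including projections, are not counted.

We use two known results.

**Lemma 1** (see [18] and [19, Section 14.6]). *Let $\partial C_0$ be of class $C^2$, with outer unit normal $\nu(u)$ and principal curvatures $\kappa_i(u)$. Then the signed distance to $\partial C_0$ is $C^2$ near $\partial C_0$, and $\mathcal P$ is $C^1$ outside $C_0$. At $z=u+\lambda\nu(u)$, $\lambda>0$, the derivative $\mathcal P'(z)$ is symmetric with eigenvalues*

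$$0,\quad\frac1{1+\lambda\kappa_1(u)},\quad\dots,\quad\frac1{1+\lambda\kappa_{n-1}(u)}.$$

**Lemma 2** ([16]; see also [15]). *For every $k\ge2$ there is a constant $L_k$ with the following property. A deterministic method that finds $x$ with $\|x-\varphi(x)\|\le\varepsilon$ for every $L_k$-Lipschitz map $\varphi:[-1,1]^k\to[-1,1]^k$ needs $\Omega(\varepsilon^{1-k})$ evaluations of $\varphi$ as $\varepsilon\to0$.*

## 3. A Projection-Free Algorithm

In this section, the set is given by one inequality.

**Assumption 3.** *We have $C_0=\{u:g(u)\le0\}$, where $g:E\to\mathbb R$ is $\mu_g$-strongly convex with $L_g$-Lipschitz gradient. Its minimizer $\bar u$ satisfies $g(\bar u)=-g_*<0$.*

Put $\chi=L_g/\mu_g$, $\beta=2/(L_g+\mu_g)$ and $\omega=(\chi-1)/(\chi+1)$. It follows from [20, Theorem 2.1.12] that $I-\beta\nabla g$ is $\omega$-Lipschitz. For $t\in[0,1]$, define

$$H_t(x)=(1-t)\alpha F(x)+t\beta\nabla g(x-c(x)).$$

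The equation $H_t(x)=0$ is the stationarity condition for (1), with the multiplier encoded by $t$. The operator $H_t$ need not be monotone. We therefore keep a separate variable $u$ for $x-c(x)$ and iterate

$$\begin{aligned}y_i&=(1-t)(x_i-\alpha F(x_i))+t(u_i-\beta\nabla g(u_i)),\\x_{i+1}&=y_i+t\,c(x_i),\qquad u_{i+1}=y_i-(1-t)c(x_i).\end{aligned}\tag{5}$$

If (3) holds, its three angles can be strictly increased to $\theta_1,\theta_2,\theta_3\in(0,\pi/2)$ with sum $\pi$. Thus, there is $\rho<1$ such that

$$q\le\rho\sin\theta_1,\qquad l\le\rho\sin\theta_2,\qquad\omega\le\rho\sin\theta_3.$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (3) hold. For every $t\in[0,1]$, the operator $H_t$ has a unique zero $x(t)$, and*

$$\|x-x(t)\|\le\frac{\|H_t(x)\|}{(1-\rho)(1-l)},\quad\forall x\in E.\tag{6}$$

*If $u_0=x_0-c(x_0)$, the iterates (5) satisfy*

$$\|x_i-x(t)\|\le(2i+1)\rho^i\|x_0-x(t)\|.\tag{7}$$

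**Proof.** Let $s=1-t$, and let $G$ be the map $(x_i,u_i)\mapsto(x_{i+1},u_{i+1})$. We use the seminorm $\|(x,u)\|_t^2=s\|x\|^2+t\|u\|^2$. The mixed terms cancel, so

$$\|\Delta G\|_t^2=\|\Delta y\|^2+st\|\Delta c\|^2.\tag{8}$$

Put $X=\sqrt s\|\Delta x\|$ and $U=\sqrt t\|\Delta u\|$. The three Lipschitz bounds and the Cauchy–Schwarz inequality give

$$\begin{aligned}\rho^{-2}\|\Delta G\|_t^2&\le(\sqrt s\sin\theta_1\,X+\sqrt t\sin\theta_3\,U)^2+t\sin^2\theta_2\,X^2\\&\le\left(\frac{s\sin^2\theta_1}{1-t\sin^2\theta_3}+t\sin^2\theta_2\right)X^2+U^2.\end{aligned}$$

The coefficient of $X^2$ is at most one. Indeed, by Cauchy–Schwarz again,

$$\begin{aligned}(1-t\sin^2\theta_2)(1-t\sin^2\theta_3)&=(\cos^2\theta_2+s\sin^2\theta_2)(s\sin^2\theta_3+\cos^2\theta_3)\\&\ge s\sin^2(\theta_2+\theta_3)=s\sin^2\theta_1.\end{aligned}$$

Hence, $G$ is a $\rho$-contraction in $\|\cdot\|_t$.

Write $\hat x=(x,x-c(x))$. Every fixed point of $G$ has this form, and

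$$G(\hat x)=\hat x-(H_t(x),H_t(x)).$$

For $0<t<1$, Banach's theorem therefore gives a zero $x(t)$. For $t=0$ we take the zero of $F$, and for $t=1$ the solution of $x=c(x)+\bar u$. In every case,

$$(1-\rho)(1-l)\|x-x(t)\|\le(1-\rho)\|\hat x-\hat x(t)\|_t\le\|\hat x-G(\hat x)\|_t=\|H_t(x)\|.$$

This proves (6) and uniqueness.

Let $e_i=\|x_i-x(t)\|$, and let $y(t)$ be the value of $y$ at the fixed point. Since $\|\hat x_0-\hat x(t)\|_t\le2e_0$, identity (8) gives $\|y_i-y(t)\|\le2\rho^{i+1}e_0$. As $l\le\rho$, we obtain $e_{i+1}\le2\rho^{i+1}e_0+\rho e_i$, and (7) follows by induction. $\square$

It remains to select $t$. The constraint value along $x(t)$ need not be monotone, but bisection requires only a change of sign.

> **Algorithm 1** Projection-free algorithm
>
> **Initialization:** Choose $\delta\in(0,1/2)$. Let $i_*$ be the least positive integer with $(2i_*+1)\rho^{i_*}\le\delta$. Set $t_-=0$ and $t_+=1$.
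>
> **Step 1:** Set $t=(t_-+t_+)/2$. Perform $i_*$ steps of (5) from $(0,-c(0))$, and put $\tilde x=x_{i_*}$.
>
> **Step 2:** If $g(\tilde x-c(\tilde x))>0$, set $t_-=t$. Otherwise, set $t_+=t$.
>
> If $t_+-t_-\le\delta$, then **STOP** and return $\tilde x$. Otherwise, go to Step 1.

**Theorem 2.** *Suppose that Assumptions 1–3 and (3) hold. There is a constant $K\ge1$ such that, for $0<\varepsilon<1/2$, Algorithm 1 with $\delta=\varepsilon/K$ returns an $\varepsilon$-solution. It uses $O(\log^2(1/\varepsilon))$ evaluations of $F,c,g,\nabla g$ and no projections. The constants depend only on $\mu,L,l,\mu_g,L_g,D,\|\bar u\|,g_*$, and not on $n$.*

**Proof.** By (6) at $x=0$, the curve $x(t)$ is bounded. Applying (6) at $x=x(t')$ and using $H_{t'}(x(t'))=0$, we get $\|x(t')-x(t)\|=O(|t-t'|)$. Thus,

$$\phi(t)=g\big(x(t)-c(x(t))\big)$$

is Lipschitz, and $\phi(1)=-g_*$. By (7), each Step 1 computes $x(t)$, and hence $\phi(t)$, with error $O(\delta)$.

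Throughout the algorithm, we therefore have $\phi(t_+)\le O(\delta)$, and either $t_-=0$ or $\phi(t_-)\ge-O(\delta)$. Let $t$ be the last midpoint, and put $x=x(t)$ and $u=x-c(x)$. One of two cases occurs.

In the first case, $t\le\delta$ and $g(u)\le0$. Then $H_t(x)=0$ gives $\|F(x)\|=O(\delta)$. Inequality (4) with $v=u$ and $\nu=0$ yields $\|r(x)\|=O(\delta)$.

In the second case, $|g(u)|=O(\delta)$, and for large $K$ we have $|g(u)|\le g_*/2$. Let $v$ be the point where the ray from $\bar u$ through $u$ meets $\partial C_0$. Convexity along this ray gives

$$\|u-v\|\le2\|u-\bar u\|\,|g(u)|/g_*=O(\delta).$$

Strong convexity gives $\|\nabla g(u)\|^2\ge2\mu_g(g(u)+g_*)\ge\mu_gg_*$. Consequently, $F(x)=-\lambda\nabla g(u)$ with $0\le\lambda=O(1)$. Inequality (4) with $\nu=\lambda\nabla g(v)$ again yields $\|r(x)\|=O(\delta)$.

Since $r$ is Lipschitz, $\|r(\tilde x)\|=O(\delta)$ in both cases. There are $\lceil\log_2(1/\delta)\rceil$ bisection steps, and $i_*=O(\log(1/\delta))$. $\square$

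**Remark 1.** The proofs apply to any $\alpha>0$ and $q<1$ for which $I-\alpha F$ is $q$-Lipschitz, with $\arcsin q$ as the first angle in (3). For a gradient operator, one may take $q=(L-\mu)/(L+\mu)$. As $\chi\to\infty$, the bound on $l$ then tends to that of [5]. This value of $q$ is equivalent to the inequality in [6, Corollary 1]. That inequality can fail for non-gradient operators, such as the one in Example 1, and we do not use it for $F$.

## 4. Complexity in the Moving Set Case

For $p,p'\in[0,1]$, define

$$m_l(p,p')=\min\operatorname{Re}\Big[(pA+(1-p)B)\overline{(p'A+(1-p')B)}\Big],$$

where the minimum is over the complex numbers satisfying

$$\operatorname{Re}A\ge\mu,\qquad|A|\le L,\qquad|B-1|\le l.\tag{9}$$

We call an interval $[p,p']\subset[0,1]$ *admissible* if $m_l(p,p')>0$. Every one-point interval is admissible, since $A$ and $B$ have positive real parts. Subintervals of an admissible interval are admissible, since convex combinations of two vectors at an acute angle again form an acute angle.

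**Definition 1.** *Let $\partial C_0$ be of class $C^2$. For $z\notin C_0$, let $j(z)$ be the least number of eigenvalues of $\mathcal P'(z)$, counted with multiplicity, whose removal leaves all the others in one admissible interval. The curvature index is*

$$J=J(l)=\max_{z\notin C_0}j(z).$$

By Lemma 1, the index depends on $C_0$ only through its principal curvatures. It is nondecreasing in $l$ and takes values in $\{0,\dots,n-1\}$, so it has at most $n-1$ jumps. Moreover,

$$m_l(0,1)=\mu-lL.\tag{10}$$

Thus, $J=0$ for $l<\mu/L$. Letting $\lambda\to0$ in Lemma 1 shows that $J\ge1$ for $l>\mu/L$ and $n\ge2$.

Put

$$\Psi_0(\varepsilon)=\log\frac1\varepsilon,\qquad\Psi_1(\varepsilon)=\log^2\frac1\varepsilon,\qquad\Psi_k(\varepsilon)=\varepsilon^{1-k}\quad(k\ge2).$$

**Theorem 3.** *Let $C_0\subset\mathbb R^n$, $n\ge2$, be a compact convex body with $C^2$ boundary. Let $0<\mu<L$, suppose that $l\in(0,1)$ is not a jump of $J$, and let $D$ be sufficiently large. Then, as $\varepsilon\to0$,*

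$$N(\varepsilon)=O(\Psi_J(\varepsilon)),\qquad N(\varepsilon)=\Omega\big(\Psi_{\min\{J,\lfloor n/2\rfloor\}}(\varepsilon)\big).$$

*In particular, $N(\varepsilon)=\Theta(\Psi_J(\varepsilon))$ if $J\le n/2$. The constants depend on $C_0,\mu,L,l,D$.*

### 4.1. The Upper Bound

For $l<\mu/L$, linear convergence is known [4]. For completeness, put $f=I-\alpha F$ and write

$$\mathcal P_{C(x)}(f(x))=\tfrac12(f+c)(x)+\tfrac12(2\mathcal P-I)((f-c)(x)).$$

Since $2\mathcal P-I$ is nonexpansive, the parallelogram law shows that this map has Lipschitz constant at most $\sqrt{q^2+l^2}<1$. Iterating it gives $N(\varepsilon)=O(\Psi_0(\varepsilon))$.

From now on, let $k=J\ge1$. For $w=(x,z)\in E\times E$, define

$$R(w)=\big(x-c(x)-\mathcal P(z),\;F(x)+z-\mathcal P(z)\big).$$

One value of $R$ costs one evaluation, and $R$ has a known Lipschitz constant $\Lambda$. If $R(w)=(e_1,e_2)$, then $x-c(x)-F(x)=z+e_1-e_2$. Hence, $\|r(x)\|\le3\|R(w)\|$, and it suffices to make $R$ small.

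The zeros of $(1-\tau)I+\tau R$, $0\le\tau\le1$, satisfy $x=\tau(c(x)+\mathcal P(z))$ and $z=\tau(\mathcal P(z)-F(x))$. Since $\mathcal P$ is bounded and $l<1$, they lie in the interior of a closed ball $\mathbb B$ that does not depend on $(F,c)$. The Brouwer degree of $R$ on this ball is therefore one.

The next lemma shows that, locally, only $k$ coordinates of an approximate zero are free.

**Lemma 3.** *There are $K,\delta_0>0$ and, for each $w_0\in\mathbb B$, a linear map $\Gamma:E\times E\to\mathbb R^k$ with $\|\Gamma\|\le1$, all independent of $(F,c)$, such that*

$$\|w-w'\|\le K\big(\|R(w)-R(w')\|+\|\Gamma(w-w')\|\big)\tag{11}$$

*whenever $w$ and $w'$ are at distance at most $\delta_0$ from $w_0$.*

**Proof.** Let $w_0=(x_0,z_0)$. We first choose $\Gamma$ and a symmetric matrix $S$ with spectrum in an admissible interval $[p,p']$ such that, for every $\zeta>0$,

$$\|\Delta\mathcal P-S\Delta z\|\le\|\Gamma\Delta w\|+\zeta\|\Delta z\|\tag{12}$$

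in some neighborhood of $w_0$. The map $\Gamma$ consists of the coordinates of $z$ along $k$ orthonormal vectors.

If $z_0\notin C_0$, these vectors include the eigenvectors removed in Definition 1. We obtain $S$ from $\mathcal P'(z_0)$ by replacing the removed eigenvalues with $p$. If $z_0\in\operatorname{int}C_0$, we take $S=I$. If $z_0\in\partial C_0$, we take $S=I$ and include $\nu(z_0)$ among the vectors. In this last case, $z-\mathcal P(z)=d_+(z)\nabla d(z)$, where $d$ is the signed distance. Thus, $\|\Delta\mathcal P-\Delta z\|\le|\Delta d|+d_+\|\Delta\nabla d\|$, which gives (12).

Let $a=\Delta F$ and $b=\Delta x-\Delta c$. We claim that

$$\|Sa+(I-S)b\|\ge\frac{m_l(p,p')}{2(L+2)}\|\Delta x\|.\tag{13}$$

We may rescale the three vectors so that $\|\Delta x\|=1$. Decompose $a=a_1\Delta x+a^\perp$ and $b=b_1\Delta x+b^\perp$ orthogonally. The numbers $A=a_1+\mathrm i\|a^\perp\|$ and $B=b_1-\mathrm i\|b^\perp\|$ satisfy (9), have moduli $\|a\|$ and $\|b\|$, and obey $\operatorname{Re}A\bar B\le\langle a,b\rangle$. Therefore, the vectors $v=pa+(1-p)b$ and $v'=p'a+(1-p')b$ satisfy $\langle v,v'\rangle\ge m_l(p,p')$. Since $\|S-\frac{p+p'}2I\|\le\frac{p'-p}2$, we get

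$$\|Sa+(I-S)b\|\ge\frac{\|v+v'\|-\|v-v'\|}{2}\ge\frac{\langle v,v'\rangle}{\|v\|+\|v'\|}.$$

This proves (13).

Now write $\Delta R=(e_1,e_2)$. Then

$$\Delta z=b-a+e_2-e_1,\qquad Sa+(I-S)b=e_1+S(e_2-e_1)+\Delta\mathcal P-S\Delta z.$$

The first identity gives $\|\Delta z\|\le(L+2)\|\Delta x\|+2\|\Delta R\|$. The second, together with (12) and (13), gives

$$\frac{m_l(p,p')}{2(L+2)}\|\Delta x\|\le3\|\Delta R\|+\|\Gamma\Delta w\|+\zeta\|\Delta z\|.$$

For small $\zeta$, these estimates imply (11) near $w_0$. A finite subcover of $\mathbb B$ and a Lebesgue number provide uniform $K$ and $\delta_0$. $\square$

**Proof of the upper bound in Theorem 3.** The method stops as soon as it finds a point with $\|R(w)\|\le\varepsilon$.

*Step 1: determining degrees.* We say that an evaluation at $w$ *clears* the open ball around $w$ of radius $\|R(w)\|/\Lambda$. Let $\tilde R$ be any $\Lambda$-Lipschitz map that agrees with all evaluations made so far. On this ball, the values of both $R$ and $\tilde R$ are at distance less than $\|R(w)\|$ from $R(w)$, so their convex combinations do not vanish. Hence, the evaluations determine the degree of $R$ on any bounded open set whose boundary is cleared.

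*Step 2: scanning a set.* To *scan* a compact set, we proceed through the levels $h=1,\frac12,\frac14,\dots$ until the set is cleared. At level $h$, we evaluate $R$ on a maximal $h$-separated subset of the part that is not yet cleared.

A point that remains after this level lies within $h$ of an evaluated point $w$ with $\|R(w)\|\le\Lambda h$. It therefore satisfies $\|R\|\le2\Lambda h$. In particular, the scan ends, or the method stops, by the first level with $\Lambda h\le\varepsilon$.

For $w_0$ and $\Gamma$ as in Lemma 3 and a box $Q\subset\mathbb R^k$, put

$$Y(Q)=\{w:\|w-w_0\|\le\delta_0,\ \Gamma(w-w_0)\in Q\}.$$

If $Q$ has dimension $e$ and sides at most $s$, then level $h$ of the scan of $Y(Q)$ costs

$$O\big((1+s/h)^e\big)\tag{14}$$

evaluations. This is clear for $h=1$. At later levels, the evaluated points satisfy $\|R\|\le4\Lambda h$. Divide $Q$ into boxes with sides at most $h$. By (11), the evaluated points over one such box are within $O(h)$ of each other. Being $h$-separated, they number $O(1)$.

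*Step 3: localization.* Fix $0<\delta<\delta_0$ with $K(\sqrt k+\Lambda+1)\delta\le\delta_0$. Evaluate $R$ on a finite subset of $\mathbb B$ whose open $\delta$-neighborhood covers $\mathbb B$. For each of its points $w_i$ with $\|R(w_i)\|\le\Lambda\delta$, take the corresponding $\Gamma_i$ and put

$$U_i=\{w:\|w-w_i\|<\delta_0,\ \|\Gamma_i(w-w_i)\|_\infty<\delta\}.$$

These sets cover all zeros of $R$. On the spherical part of $\partial U_i$, inequality (11) gives $\|R\|\ge\delta$, so this part is scanned with $O(1)$ evaluations. The rest of $\partial U_i$ lies in $2k$ sets $Y(Q)$ with $\dim Q=k-1$, which we also scan.

The disjoint open sets $U_i\setminus\bigcup_{j<i}\overline{U_j}$ now have cleared boundaries and contain all zeros. Their degrees are known and sum to one. Select one with nonzero degree. It lies in a set $Y(Q)$ with $Q=[-\delta,\delta]^k$.

*Step 4: bisection.* Halve $Q$ by a $(k-1)$-dimensional box $Q'$, cycling through the coordinate directions, and scan $Y(Q')$. This splits the selected set into two open sets with cleared boundaries. Retain one with nonzero degree, together with the corresponding half of $Q$.

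After $O(\log(1/\varepsilon))$ cuts, all sides of $Q$ are at most $\varepsilon$. We then scan $Y(Q)$, which costs $O(\log(1/\varepsilon))$ by (14). This set contains a zero and cannot be cleared, so the method stops.

By (14), scanning a face or cut with sides at most $s$ costs $O(\log(1/\varepsilon)+(s/\varepsilon)^{k-1})$. The sides halve after every $k$ cuts. The total is thus $O(\log^2(1/\varepsilon)+\varepsilon^{1-k})=O(\Psi_k(\varepsilon))$. $\square$

### 4.2. The Lower Bound

Here, smoothness is needed only near one point.

**Theorem 4.** *Let $C_0\subset\mathbb R^n$, $n\ge2$, be a compact convex body, and let $0<\mu<L$ and $0<l<1$. Suppose that $\mathcal P$ is $C^1$ near $z^*$ and that the eigenvalues of $\mathcal P'(z^*)$, counted with multiplicity, contain $k\ge0$ disjoint pairs $(p,p')$ with $m_l(p,p')<0$. Then $N(\varepsilon)=\Omega(\Psi_k(\varepsilon))$ for all sufficiently large $D$.*

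We first embed a model equation in the QVI without creating any other approximate solutions. We use the cutoff function $\psi(s)=\min\{1,(2-|s|)_+\}$.

**Lemma 4.** *Under the assumptions of Theorem 4, there are $\eta,D_0>0$ with the following property. For every $\sigma>0$, there are $b>0$ and a matrix $M=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with*

$$0<\sigma_i\le L+2\quad(i\le n),\qquad\sigma_i\le\sigma\quad(i\le k),$$

*such that, for $D\ge D_0$ and $0<\varepsilon<1$, a point with $\|x+h(x)\|\le\varepsilon$ can be found with $N(b\varepsilon)$ evaluations of $h$. Here, $h:E\to E$ is any map that vanishes outside $[-2,2]^n$ and for which $Mh$ is $\eta$-Lipschitz.*

**Proof.** The matrix $S=\mathcal P'(z^*)$ is symmetric because $\mathcal P$ is a gradient, and its spectrum lies in $[0,1]$. Let $\mathcal A$ be the open convex set of matrix pairs $(A,B)$ with

$$A+A^T\succ2\mu I,\qquad\|A\|<L,\qquad\|B-I\|<l.$$

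Put $a_0=(\mu+L)/2$ and $u^*=\mathcal P(z^*)$.

*Step 1: a path to a singular matrix.* Choose an orthonormal eigenbasis of $S$, and identify the plane belonging to each of the $k$ pairs with $\mathbb C$. If $A$ and $B$ act on it as complex numbers, then $SA+(I-S)B$ has the block

$$\begin{pmatrix}\operatorname{Re}v&-\operatorname{Im}v\\\operatorname{Im}v'&\operatorname{Re}v'\end{pmatrix},\qquad v=pA+(1-p)B,\quad v'=p'A+(1-p')B.$$

Its determinant is $\operatorname{Re}(v\overline{v'})$. This is positive at $(a_0,1)$ and negative at some pair satisfying (9) strictly. Follow the segment between these pairs until the determinant first vanishes. The block then has rank one, since its diagonal entries are positive.

Doing this on all $k$ planes, and keeping $(a_0I,I)$ on their orthogonal complement, gives an affine path $(A_\tau,B_\tau)\in\mathcal A$, $0\le\tau\le1$, starting at $(a_0I,I)$. The matrix $M_\tau=SA_\tau+(I-S)B_\tau$ is invertible for $\tau<1$, and $\dim\ker M_1=k$.

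Choose $\eta$ so that perturbing both matrices of the path by at most $3\eta$ in norm leaves them in $\mathcal A$. Given $\sigma$, take $\tau_1<1$ so close to one that $M_{\tau_1}$ has $k$ singular values at most $\sigma$. Write $M_{\tau_1}=O_1MO_2$, with $O_1,O_2$ orthogonal and $M$ as in the statement.

*Step 2: a problem with one solution.* For a smooth function $\tau:[0,\infty)\to[0,\tau_1]$, define

$$F_0(x)=u^*-z^*+A_{\tau(\|x\|)}x,\qquad x-c_0(x)=u^*+B_{\tau(\|x\|)}x.$$

The corresponding residual is

$$r_0(x)=u^*+B_\tau x-\mathcal P(z^*+(B_\tau-A_\tau)x)=M_\tau x+o(\|x\|),$$

uniformly in the value of $\tau$. Hence, there are $b_0,\delta_1>0$, independent of the function $\tau$, such that $\|r_0(x)\|\ge b_0\|x\|$ for $\|x\|\le\delta_1$.

Choose $\tau(s)=\tau_1$ near zero and $\tau(s)=0$ for $s\ge\delta_1$. By spreading the transition over a long interval of $\log s$, we make $\sup_s s|\tau'(s)|$ as small as we wish. We may thus assume that $F_0'$ and $I-c_0'$ are within $\eta$ of $A_\tau$ and $B_\tau$.

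For $\|x\|\ge\delta_1$, we have $r_0(x)=x+\mathcal P(z^*)-\mathcal P(z^*+(1-a_0)x)$. Since $\mathcal P$ is monotone and nonexpansive, $\langle r_0(x),x\rangle\ge\min\{1,a_0\}\|x\|^2$. After decreasing $b_0$, we have $\|r_0(x)\|\ge b_0\|x\|$ on all of $E$.

*Step 3: inserting $h$.* Near zero, $e(x)=r_0(x)-M_{\tau_1}x$ is $C^1$, with $e(0)=0$ and $e'(0)=0$. For $\delta>0$, put $\varrho=2\sqrt n\,\delta$ and $e_\delta(x)=\psi(\|x\|/\varrho)e(x)$. The Lipschitz constant of $e_\delta$ tends to zero with $\delta$. Fix $\delta$ so that this constant is at most $\min\{\eta,b_0/2\}$ and $\eta\varrho\le1$. Define

$$\tilde h(x)=\delta O_1Mh(O_2x/\delta)-e_\delta(x),\qquad F=F_0+\tilde h,\qquad c=c_0-\tilde h.$$

These maps are Lipschitz, and $(F',I-c')\in\mathcal A$ almost everywhere. They therefore satisfy Assumptions 1 and 2 for $D\ge D_0=\|u^*\|+\|z^*-u^*\|+1$.

The argument $x-c(x)-F(x)$ of the projection has not changed, so $r=r_0+\tilde h$. For $\|x\|>\varrho$, this gives $\|r(x)\|\ge b_0\varrho/2$. For $\|x\|\le\varrho$, it gives

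$$r(x)=\delta O_1M(\xi+h(\xi)),\qquad\xi=O_2x/\delta.$$

One evaluation of $(F,c)$ needs one value of $h$. The claim follows with $b=\min\{b_0\varrho/2,\ \delta\min_i\sigma_i\}$. $\square$

The next lemma is the source of the second logarithm.

**Lemma 5.** *Fix $0<\vartheta\le1/4$. Consider the maps $h=(h_1,h_2):\mathbb R^2\to\mathbb R^2$ that vanish outside $[-2,2]^2$ and whose components have Lipschitz constants at most $6$ and $3\vartheta$, respectively. A deterministic method needs $\Omega(\log^2(1/\varepsilon))$ evaluations in the worst case to find a point with $\|x+h(x)\|\le\varepsilon$.*

**Proof.** *Step 1: the family of maps.* Write $x=(s,y)$, and let $T$ be a large integer. Divide $[0,1]$ into $2^T$ equal cells, whose endpoints we call nodes. Each node carries $T+1$ signs. The last sign equals $-1$ up to some node and $+1$ afterwards, so it changes on exactly one cell.

Let $\xi_j(s)$ be the piecewise linear interpolant of the $j$-th signs. Extend it linearly to zero at $s=-1$ and $s=2$, and by zero beyond. Put

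$$w_j=2^{-T}\vartheta^{2j-1},\qquad w=w_{T+1},\qquad\phi_j=\sum_{i=1}^j\vartheta w_i\xi_i,\qquad\phi_0=0.$$

Then $\sum_j\vartheta w_j|\xi_j'|\le2\sum_{j\ge1}\vartheta^{2j}\le\vartheta$ almost everywhere. Define

$$\begin{aligned}h_1(s,y)&=-\min\{s_+,1\}\,\psi(s)\psi(y)+w\,\xi_{T+1}(s)\,\psi\!\left(\frac{y-\phi_T(s)}{w}\right),\\h_2(s,y)&=-\sum_{j=1}^T\vartheta w_j\,\xi_j(s)\,\psi\!\left(\frac{y-\phi_{j-1}(s)}{w_j}\right).\end{aligned}$$

Consider the tubes $\mathcal T_j=\{(s,y):|y-\phi_{j-1}(s)|<2w_j\}$. On $\mathcal T_{j+1}$, we have $|y-\phi_{j-1}(s)|<(\vartheta+2\vartheta^2)w_j<w_j$. The tubes are therefore nested, and the $j$-th cutoff in $h_2$ equals one on $\mathcal T_{j+1}$ and zero outside $\mathcal T_j$.

At almost every point, at most one of these cutoffs has a nonzero gradient. Hence, $\|\nabla h_2\|\le\vartheta+\vartheta(1+\vartheta)\le3\vartheta$. Each of the two terms of $h_1$ is $3$-Lipschitz, and $h$ vanishes outside $[-2,2]^2$.

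The function $y+h_2(s,y)$ increases in $y$ and equals $y-\phi_T(s)$ on $\mathcal T_{T+1}$. Consequently,

$$|y+h_2(s,y)|<w\quad\Longrightarrow\quad|y-\phi_T(s)|<w.\tag{15}$$

At such a point, $s+h_1$ is at most $-w$ for $s\le0$, at least $w$ for $s\ge1$, and equal to $w\xi_{T+1}(s)$ on $[0,1]$. Thus, $\|x+h(x)\|<w$ forces $s$ into the interior of the cell on which the last sign changes.

*Step 2: answering the evaluations.* We fix the signs during the run of the method. We maintain a set $\mathcal I$ of consecutive *active* nodes, initially all nodes except $0$ and $1$. At inactive nodes, all signs are fixed, with last sign $-1$ to the left of $\mathcal I$ and $+1$ to the right. At an active node, only an initial segment of the signs is fixed. Its length is the *depth* of the node, initially zero.

Suppose that the method evaluates at $(s,y)$. If $s\notin[0,1]$, the answer is already determined. Otherwise, choose a cell containing $s$. If one endpoint is inactive, make the other inactive as well, with the same last sign. This determines the answer.

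If both endpoints are active, let $d$ be their larger depth. Step 3 will ensure that $d<T$. Fix any missing signs up to level $d$ at both endpoints arbitrarily. Give both endpoints the same $(d+1)$-th sign, opposite to that of $y-\phi_d(s)$, with either choice if this number is zero. Then

$$|y-\phi_{d+1}(s)|\ge\vartheta w_{d+1}\ge2w_{d+2}.\tag{16}$$

The point lies outside $\mathcal T_{d+2}$, so the answer does not depend on the remaining signs. We record this evaluation by adding an edge between the two endpoints, allowing multiple edges.

*Step 3: keeping the depths small.* By induction, the depth of an active node is at most the number of edges in its connected component. Let $Z$ be the total number of edges in the components that meet $\mathcal I$. An evaluation increases $Z$ by at most one and decreases $|\mathcal I|$ by at most one.

Whenever $Z$ reaches $T$, one of the $T+1$ most central cells of $\mathcal I$ carries no edge. It divides $\mathcal I$ into two parts that meet no common component, each with at least $|\mathcal I|/2-T$ nodes. Keep a part for which $Z\le T/2$, and make the other inactive. Hence, $Z<T$ before every evaluation, as required.

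At least $T/2$ evaluations precede each new division. During $T^2/8$ evaluations, there are thus at most $T/4$ divisions, and

$$|\mathcal I|\ge(2^T-1)2^{-T/4}-T^2/4-T^2/8>T+4$$

for large $T$. The procedure can therefore always be carried out.

When the method returns $(s,y)$, place the change of the last sign on a cell of $\mathcal I$ whose interior does not contain $s$, and complete the other signs arbitrarily. All answers are consistent with the resulting map, but the output has $\|x+h(x)\|\ge w$. We can choose $T=\Theta(\log(1/\varepsilon))$ with $w>\varepsilon$, which proves the lemma. $\square$

**Proof of Theorem 4.** In each case, we exhibit a hard family of maps to which Lemma 4 applies.

For $k=1$, write $x=(s,y,x')$ and extend the maps of Lemma 5 by

$$h(x)=\psi(\|x'\|)\,(h_1(s,y),h_2(s,y),0).$$

The cutoff at most triples the Lipschitz constant of each component. Thus, $Mh$ has Lipschitz constant at most $18\sigma+9(L+2)\vartheta$, which is at most $\eta$ for small $\sigma$ and $\vartheta$. If $\|x+h(x)\|<1$, then $\|x'\|<1$ and the cutoff equals one. Lemma 5 gives the result.

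For $k=0$, write $x=(y,x')$ and use $h(x)=\psi(\|x'\|)(h_2(0,y),0)$ with $9(L+2)\vartheta\le\eta$. Fix one new sign at the node $0$ for each evaluation, as in (16), and one more for the output. If there are fewer than $T$ evaluations, the output satisfies $(0,y)\notin\mathcal T_{T+1}$. By (15), it has $\|x+h(x)\|\ge w$. This gives the bound $\Omega(\log(1/\varepsilon))$.

For $k\ge2$, let $\varphi$ be as in Lemma 2. Denote by $\bar x$ the projection of the first $k$ coordinates of $x$ onto $[-1,1]^k$, and put

$$h(x)=-\big(1-\operatorname{dist}(x,[-1,1]^n)\big)_+\,(\varphi(\bar x),0).$$

The map $Mh$ is $\sigma(L_k+\sqrt k)$-Lipschitz, so Lemma 4 applies for small $\sigma$. Suppose that $\|x+h(x)\|\le\varepsilon$. Since $-h(x)\in[-1,1]^n$, the distance from $x$ to this cube is at most $\varepsilon$. Therefore, $\|\bar x-\varphi(\bar x)\|\le(2+\sqrt k)\varepsilon$, and Lemma 2 completes the proof. $\square$

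**Proof of the lower bound in Theorem 3.** Let $k=\min\{J,\lfloor n/2\rfloor\}$. Choose $l'<l$ with $J(l')=J$, and a point $z^*$ attaining the maximum in Definition 1 for $l'$. Let $p_1\le\dots\le p_n$ be the eigenvalues of $\mathcal P'(z^*)$.

For $1\le i\le k$, the interval $[p_i,p_{n-k+i}]$ omits at most $k-1<J$ eigenvalues. Hence, $m_{l'}(p_i,p_{n-k+i})\le0$. These $k$ pairs are disjoint because $k\le n/2$.

For each such pair $(p,p')$, we have $p\ne p'$. At a minimizer $(A,B)$ for $m_{l'}$, the quotient

$$\frac{pA+(1-p)B}{p'A+(1-p')B}$$

has nonpositive real part. It is a nonconstant Möbius function of $B$, and so an open map. An arbitrarily small change of $B$ therefore makes its real part negative. Since $l>l'$, we conclude that $m_l(p,p')<0$, and Theorem 4 applies. $\square$

**Corollary 1.** *Let $C_0$ be any compact convex body with $C^2$ boundary in dimension $n\ge2$, let $\mu/L<l<1$, and let $D$ be sufficiently large. Then $N(\varepsilon)=\Omega(\log^2(1/\varepsilon))$. In particular, no deterministic method with a bounded number of evaluations per iteration has a linear residual rate that is uniform over Assumptions 1 and 2.*

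**Proof.** By (10), continuity of $m_l$ and Lemma 1 with small $\lambda$, Theorem 4 applies with $k=1$. $\square$

## 5. Examples

Throughout this section, $D$ is sufficiently large.

**Example 1 (balls).** For a ball, $\chi=1$ and (3) holds for all $l<1$. By Theorem 2 and Corollary 1, Algorithm 1 has the optimal order in $\varepsilon$ throughout $\mu/L<l<1$, in every dimension $n\ge2$.

This range includes problems with several solutions. Let $C_0$ be the unit disc in $\mathbb C$, and put

$$B=\tfrac12e^{-\mathrm i\pi/3},\quad\zeta=e^{2\mathrm i\pi/3},\quad a=\tfrac{\sqrt{13}}4,\qquad c(x)=(1-B)x,\quad F(x)=\zeta(Bx-a).$$

Then $\mu=1/4$, $L=1/2$ and $l=\sqrt3/2$. With $u=Bx$, the equation $F(x)=-\lambda u$ gives $u=\zeta a/(\zeta+\lambda)$. This point is interior for $\lambda=0$ and lies on the unit circle for $\lambda=1/4$ and $\lambda=3/4$. The QVI thus has three solutions.

**Example 2 (pinched curvatures).** Put $\theta=\arccos(\mu/L)+\arcsin l$ and $\gamma=\arcsin\frac{\chi-1}{\chi+1}$, so that $\cos\gamma=2\sqrt\chi/(1+\chi)$. Under (9), we have $|\arg(A/B)|\le\theta$. For $s>0$, the inequality between the arithmetic and geometric means gives

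$$\operatorname{Re}\big[(A+sB)\overline{(A+\chi sB)}\big]\ge s(1+\chi)|A||B|(\cos\gamma+\cos\theta).\tag{17}$$

Thus, (3) makes every interval $[(1+\chi s)^{-1},(1+s)^{-1}]$ admissible.

Suppose that $\partial C_0$ is $C^2$ and that $\max_i\kappa_i\le\chi\min_i\kappa_i$ at each boundary point. Removing the eigenvalue $0$ shows that $J\le1$ under (3). If also $n\ge2$ and $l>\mu/L$, then $N(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.

**Example 3 (ellipsoids and sharpness of the angle condition).** Let $2\le k\le n/2$, $\chi>1$, and

$$C_0=\Big\{u:\ \chi\sum_{i<k}u_i^2+\sum_{i\ge k}u_i^2\le1\Big\}.$$

At every boundary point, the principal curvatures are proportional to the eigenvalues of this quadratic form restricted to the tangent space. Their ratios are at most $\chi$, and at least $n-k$ of them coincide. In particular, $J\le k$.

At $u=(0,\dots,0,1)$, the curvatures are $\chi$ with multiplicity $k-1$ and $1$ with multiplicity $n-k$. Equality holds in (17) for

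$$A=Le^{\mathrm i\arccos(\mu/L)},\qquad B=\sqrt{1-l^2}\,e^{-\mathrm i\arcsin l},\qquad s=\frac{|A|}{\sqrt\chi\,|B|}.$$

If $\theta+\gamma>\pi$, the corresponding interval is not admissible. For $\lambda=s$, there are $k$ eigenvalues at or below its left endpoint and $n-k\ge k$ at its right endpoint. Hence, $J=k$. Theorem 3 and Example 2 now give

$$N(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon)),&\theta<\pi/2,\\\Theta(\log^2(1/\varepsilon)),&\pi/2<\theta<\pi-\gamma,\\\Theta(\varepsilon^{1-k}),&\theta>\pi-\gamma.\end{cases}$$

Every exponent in the matching range of Theorem 3 therefore occurs, and the constant $\pi$ in (3) cannot be increased.

**Example 4 (polytopes).** Let $C_0$ be any polytope with non-empty interior in dimension $n\ge4$. Take a face of dimension $k=\lfloor n/2\rfloor$. Let $z^*$ be the sum of a relative interior point of this face and a relative interior vector of its normal cone.

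Near $z^*$, the map $\mathcal P$ is the projection onto the affine hull of the face. Its derivative has $k$ disjoint pairs of eigenvalues $(0,1)$. By (10) and Theorem 4,

$$N(\varepsilon)=\Omega\big(\varepsilon^{1-\lfloor n/2\rfloor}\big)\qquad\text{for every }l\in(\mu/L,1).$$

For these polytopes, the cost becomes polynomial in $1/\varepsilon$ or worse as soon as the classical threshold is passed.

## 6. Conclusions

For moving sets with $C^2$ boundary in dimension at least two, $l=\mu/L$ is the threshold for worst-case linear convergence of deterministic methods. Efficient solution can nevertheless continue well beyond it. Under Assumption 3 and the angle condition (3), an explicit projection-free algorithm attains the optimal order $\log^2(1/\varepsilon)$ in that range, with constants independent of the dimension. For a general $C^2$ body, the curvature index determines the exact order whenever $J\le n/2$ and $l$ is not a jump of $J$.

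We have not determined the exact order for $J>n/2$ or, in general, at the jumps, and we have not treated randomized methods. The general method of Section 4.1 is efficient only in its number of evaluations, and its constants depend on the body. A practical method with the same bounds remains to be found.

## Abbreviations

| | |
|---|---|
| VI | Variational inequality |
| QVI | Quasi-variational inequality |
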